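\documentclass[draftcls,onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{The Price of Locality in\\ Networked Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networked online convex optimization, in which the agents of a graph pay strongly convex node costs, together with smooth costs that couple neighboring agents and consecutive rounds. Each agent sees only the costs within $r$ hops and $k$ rounds. The known upper and lower bounds on the competitive ratio decay at different exponential rates, and the upper bounds deteriorate on graphs whose neighborhoods grow quickly. We determine both optimal rates, with no condition on the growth of the graph. In terms of an explicit parameter $\tau_\star$, the optimal ratio exceeds one by $1/\sinh^2\tau_\star$, up to a factor of order $1+\tau_\star$. The price of the spatial restriction alone is found exactly. It equals $\coth^2\big((2r+1)\arsinh\sqrt{\mu/\Lambda_S}\big)$, where $\mu$ is the strong convexity parameter and $\Lambda_S$ bounds the total smoothness of the edges at a node. The upper bounds come from a deterministic lagged primal-dual algorithm that allows nonsmooth node costs and constraints. The lower bounds also hold for randomized algorithms.
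\end{abstract}

\section{Introduction}
Many large systems are run by agents that each see a small part of the whole. The sites of a computing service, the generators of a grid, and the learners in a sensor network all adjust their decisions as conditions change. They pay for changing a decision, and they pay for being out of step with their neighbors \cite{mlin2012,lin2022,bhuyan2024}. Since forecasts are short and communication is limited, it is important to know how much is lost by acting on local information.

Lin, Gan, Qu, Kanoria, and Wierman \cite{lin2022} formalized this question as networked online convex optimization. In their model, an agent sees the costs of the next $k$ rounds within $r$ hops of itself. Performance is measured by the competitive ratio, which compares the total cost with that of a central planner who knows the future. They proposed Localized Predictive Control (LPC), showed that its ratio approaches one exponentially in $k$ and $r$, and proved an exponential lower bound.

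Two gaps remain. First, the upper and lower bounds have different exponents, so the lookahead and radius needed for a given accuracy are known only up to constant multiples. Second, the upper bound grows with the number of agents in an $r$-hop neighborhood. On trees and expanders this number is exponential in $r$, and unless the coupling is weak, the bound need not improve with $r$ at all.

This work closes both gaps. We introduce the Lagged Primal-Dual (LPD) algorithm and bound its competitive ratio in closed form for all $k$ and $r$, on every graph. The bound is \emph{exactly} optimal, for every $r$, when there are no temporal costs and also in the limit of long lookahead. A windowed version of LPD attains the optimal exponents in $k$ and $r$ simultaneously. Each is four times the corresponding exponent in the general bound for LPC.

Sec.~\ref{sec:problem} formulates the problem and reviews related work. Sec.~\ref{sec:alg} develops LPD, Sec.~\ref{sec:analysis} contains the upper and lower bounds, and Sec.~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

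\textit{Notations}: The Euclidean norm and the induced operator norm are written $\norm{\cdot}$. The convex conjugate of $g$ is $g^*$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz jointly in all arguments. Thus $\frac{\ell}{4}\norm{x-x'}^2$ is $\ell$-smooth, a convention that matters when comparing constants across papers. We use the following standard facts about a convex $1$-smooth function $g$. Its conjugate is $1$-strongly convex, and
\begin{equation}\label{eq:coco}
g(a)\ge g(a')+\ip{\nabla g(a')}{a-a'}+\tfrac12\norm{\nabla g(a)-\nabla g(a')}^2 .
\end{equation}
In particular, its gradient is co-coercive: $\ip{\nabla g(a)-\nabla g(a')}{a-a'}\ge\norm{\nabla g(a)-\nabla g(a')}^2$. If also $g\ge0$, then $\frac12\norm{\nabla g}^2\le g$.

\section{Problem Formulation}\label{sec:problem}
Consider an undirected graph $(\mathcal V,\mathcal E)$ and a horizon $H$. In round $t$, agent $v$ chooses $x_t^v\in\R^p$. The network pays
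\begin{equation}\label{eq:cost}
F(x)=\sum_{t=1}^H\sum_{v\in\mathcal V}f_t^v(x_t^v)
+\sum_{t=1}^H\sum_{e=\{v,v'\}\in\mathcal E}s_t^e(x_t^v,x_t^{v'})
+\sum_{t=2}^H\sum_{v\in\mathcal V}c_t^v(x_t^v,x_{t-1}^v).
\end{equation}
The three kinds of terms are the node costs, the spatial interaction costs, and the temporal interaction costs. A cost for leaving a given initial action can be included in $f_1^v$. All costs are convex, nonnegative, and chosen by an adversary. The node costs are $\mu$-strongly convex. The smoothness constants of the spatial and temporal costs that involve any one action sum to at most $\Lambda_S$ and $\Lambda_T$, respectively. Sec.~\ref{sec:assumptions} states these conditions formally.

The \emph{view} of agent $v$ in round $t$ is the set of actions $x_{t'}^{v'}$ with $t'\le t+k-1$ and $\dist(v,v')\le r$, where $k\ge1$ and $r\ge0$. An algorithm is \emph{$(k,r)$-local} if $x_t^v$ is determined by the costs whose arguments all lie in this view, the past actions in this view, and a shared random seed. The graph and the curvature constants are known to all agents. An algorithm has competitive ratio $\CR$ if
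\[
\mathbb E\,F(x)\le \CR\cdot F^\star,\qquad F^\star:=\min_{x'} F(x'),
\]
on every instance. Let $\CR^\star(k,r)$ be the infimum of the ratios that $(k,r)$-local algorithms can guarantee over all graphs, horizons, and dimensions, for given $(\mu,\Lambda_S,\Lambda_T)$. Our results are expressed through
\begin{equation}\label{eq:theta}
N_S=2r+1,\quad N_T=2k-1,\qquad
\theta_b=\arsinh\sqrt{\mu/\Lambda_b},\quad \tau_b=N_b\theta_b,\qquad
\tau_\star=\min\{\tau_S,\tau_T\},
\end{equation}
where $b\in\{S,T\}$ indexes the two classes of interaction costs.

\subsection{Review of online algorithms with interaction costs}
With a single agent, \eqref{eq:cost} is smoothed online convex optimization. For squared Euclidean switching costs and $k=1$, the optimal ratio was found in \cite{goel2019}. Later work treats longer memory \cite{shi2020}, delayed feedback \cite{pan2022}, and quadratic growth \cite{he2026}. Li, Qu, and Li \cite{li2021} showed that predictions reduce the dynamic regret exponentially, and no faster. They did so by pipelining an offline gradient method along the prediction window. We borrow their principle that a few iterations of a local method constitute an online algorithm.

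For networks, the closest work is \cite{lin2022}. It assumes maximum degree $\Delta$, a common spatial smoothness constant $\ell_S$, so that $\Lambda_S=\Delta\ell_S$, and smooth node costs. For sufficiently large $k$ and $r$, its general bound on $\CR-1$ has decay factors $e^{-\theta_T}$ and $e^{-\theta_S}$, with coefficients that depend on the sizes of neighborhoods. Refined factors are given for weak coupling. Under a growth condition on the graph, the bound matches the lower bound of \cite{lin2022} after $k$ and $r$ are multiplied by constants. Table~\ref{tab} compares it with our results. A different decentralized model, with quadratic interactions and no predictions beyond the current round, is studied in \cite{bhuyan2024}, where repeated communication is used to approach the centralized ratio.

\begin{table}[t]
\centering
\caption{Bounds for networked online convex optimization}\label{tab}
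\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result}&\textbf{Bound on $\CR-1$}&\textbf{Depends on graph growth}\\\hline
LPC, general bound \cite{lin2022}&$\tilde O(e^{-k\theta_T})+\tilde O(e^{-r\theta_S})$&Yes\\\hline
LPD (Theorem~\ref{thm:upper})&$1/\sinh^2\tau$, with $\tau^{-2}\le\tau_S^{-2}+\tau_T^{-2}$&No\\\hline
Windowed LPD (Theorem~\ref{thm:joint}, $\tau_\star\ge1$)&$O\big(\tau_\star(e^{-4k\theta_T}+e^{-4r\theta_S})\big)$&No\\\hline
Lower bound (Theorem~\ref{thm:lower})&$\max\{1/\sinh^2\tau_S,\ 1/(4\sinh^2\tau_T)\}$&--\\\hline
\end{tabular}
\end{table}

\subsection{Review of local algorithms for convex optimization}
The approximation ratio attainable from local information is a classical subject for packing and covering programs \cite{py1993,kmw2006}. For strongly convex problems, the usual tool is the exponential decay of sensitivity with distance \cite{rt2019,shin2022}. Adding up such estimates over all agents counts every cost once for each neighborhood whose boundary it meets. This is how the growth of the graph enters.

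One can avoid this counting by running $r$ steps of an accelerated gradient method. However, the optimal black-box rate at condition number $\kappa=1+\Lambda_S/\mu$ is $(1-\kappa^{-1/2})^{2r}$ \cite{drori2022}. For strong coupling, its exponent is about $2r\theta_S$, half of the value obtained here. LPD uses the proximal maps of the interaction costs, which are just as local as their gradients.

\section{Lagged Primal-Dual Algorithm}\label{sec:alg}
Let $\ell_e$ be the smoothness constant of $s_t^e$, and let $\ell_T=\Lambda_T/2$ be that of $c_t^v$. Let $K_Sx$ stack the pairs $\sqrt{\ell_e}\,(x_t^v,x_t^{v'})$, one for each spatial cost. Let $K_Tx$ stack the pairs $\sqrt{\ell_T}\,(x_t^v,x_{t-1}^v)$, one for each temporal cost. After the arguments of the interaction costs are rescaled accordingly, \eqref{eq:cost} becomes
\begin{equation}\label{eq:composite}
F(x)=f(x)+g_S(K_Sx)+g_T(K_Tx),\qquad \norm{K_b}^2\le\Lambda_b .
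\end{equation}
Here $f$ is the sum of the node costs. Each $g_b$ is nonnegative, convex, $1$-smooth, and separable across the interaction costs of class $b$. We write $x^\circ=\argmin f$, which each agent can compute for itself.

LPD divides the strong convexity between the two classes. Let $\tau>0$ be the unique solution of
\begin{equation}\label{eq:tau}
\Lambda_S\sinh^2(\tau/N_S)+\Lambda_T\sinh^2(\tau/N_T)=\mu,
\end{equation}
and set
\begin{equation}\label{eq:params}
\mu_b=\Lambda_b\sinh^2\frac{\tau}{N_b},\qquad q_b=e^{-2\tau/N_b},\qquad \sigma_b=\frac{2q_b}{1-q_b},\qquad N=N_SN_T,\qquad d_b=\frac{N}{N_b}.
\end{equation}
Thus $\mu_S+\mu_T=\mu$. Each class has a primal state $u_b^j$ and a dual state $w_b^j$, which are read with a lag. Iteration $j$ consists of the proximal steps
\begin{subequations}\label{eq:prox}
\begin{align}
x^j&=\argmin_x\ f(x)+\sum_b\Big[\ip{w_b^{j-d_b}}{K_bx}+\frac{\sigma_b\mu_b}{2}\big\|x-u_b^{j-2d_b}\big\|^2\Big],\\
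y_b^j&=\argmin_y\ g_b^*(y)-\ip{y}{K_bu_b^{j-d_b}}+\frac{\sigma_b}{2}\big\|y-w_b^{j-2d_b}\big\|^2,
\end{align}
\end{subequations}
followed by the extrapolation steps
\begin{equation}\label{eq:extra}
u_b^j=(1+q_b)x^j-q_bu_b^{j-2d_b},\qquad w_b^j=(1+q_b)y_b^j-q_bw_b^{j-2d_b}.
\end{equation}
Every step separates across the individual cost functions. The lags slow the spread of information so that, after $N$ iterations, it has traveled at most $r$ hops and $k-1$ rounds. Each agent can therefore compute its own action by simulating the iterations on its view. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}
\caption{Lagged Primal-Dual (LPD)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require} $k$, $r$, and a starting point $\tilde z=(\tilde x,\tilde y_S,\tilde y_T)$, by default $(x^\circ,0,0)$
\State \textbf{Initialize} $u_b^j=\tilde x$ and $w_b^j=\tilde y_b$ for all $j<0$
\For{$j=0,\dots,N-1$}
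\State \textbf{Update} the iterates by \eqref{eq:prox} and the states by \eqref{eq:extra}
\EndFor
\State \textbf{Output} $\hat x=\sum_{j=0}^{N-1}\pi_jx^j$, where $\pi_j=e^{2\tau j/N}\big/\sum_{i=0}^{N-1}e^{2\tau i/N}$. Agent $v$ plays $\hat x_t^v$ in round $t$.
\end{algorithmic}
\end{algorithm}

If there are no temporal costs, the class $T$ is dropped from all formulas and we take $N=N_S$ and $d_S=1$. Then $\tau=\tau_S$, and the analysis applies without change.

Proximal primal-dual iterations with exponentially weighted averaging are known from \cite{cp2016}. For isotropic quadratic costs and a single class, the recursion for the states is a stationary second-order iteration of the kind studied in \cite{gv1961}. The particular proximal weights, extrapolation, and lags above are chosen so that the best ratio possible for quadratic costs carries over to all convex costs.

\section{Competitive Ratio Analysis}\label{sec:analysis}
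We certify LPD by a quadratic Lyapunov inequality that holds at each iteration for the whole function class. Certificates of this type are used for decentralized methods in \cite{shl2017,sr2023}, where they are computed by semidefinite programming. The certificate needed here is explicit.

\subsection{Assumptions}\label{sec:assumptions}
\begin{assumption}\label{a1}
\textit{Node costs}: Every $f_t^v:\R^p\to[0,\infty]$ is proper, closed, and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
\textit{Interaction costs}: Every $s_t^e$ and $c_t^v$ is a convex function from $\R^{2p}$ to $[0,\infty)$. They are $\ell_e$-smooth and $\ell_T$-smooth, respectively, where $\ell_e,\ell_T>0$, $\sum_{e\ni v}\ell_e\le\Lambda_S$ for every $v$, and $2\ell_T=\Lambda_T$.
\end{assumption}
Both assumptions are in force throughout. Since $f_t^v$ may be infinite, each action may be restricted to a closed convex set. Assumption~\ref{a1} gives
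\begin{equation}\label{eq:growth}
\tfrac{\mu}{2}\norm{x-x^\circ}^2\le f(x).
\end{equation}

\subsection{Compact Form}
Write $y=(y_S,y_T)$, $Kx=(K_Sx,K_Tx)$, and $z=(x,y)$, and let $g$ be the separable sum of $g_S$ and $g_T$. For each class, define a symmetric form and a skew-symmetric form by
\[
\ip{z}{z'}_b=\mu_b\ip{x}{x'}+\ip{y_b}{y_b'},\qquad
\omega_b(z,z')=\ip{y_b}{K_bx'}-\ip{y_b'}{K_bx}.
\]
Both involve only $(x,y_b)$, so they also apply to the states $\xi_b^j=(u_b^j,w_b^j)$. Let $\ip{\cdot}{\cdot}_P=\sum_b\ip{\cdot}{\cdot}_b$ and $\omega=\sum_b\omega_b$. Then $\norm{z}_P^2=\mu\norm{x}^2+\norm{y}^2$. By the Cauchy--Schwarz inequality and \eqref{eq:params},
\begin{equation}\label{eq:skew}
|\omega_b(z,z')|\le\sqrt{\Lambda_b/\mu_b}\,\norm{z}_b\norm{z'}_b=\frac{2\sqrt{q_b}}{1-q_b}\norm{z}_b\norm{z'}_b .
\end{equation}
The function $\phi(z)=f(x)+g^*(y)-\frac12\norm{z}_P^2$ is convex. With $z^j=(x^j,y^j)$, the optimality conditions of \eqref{eq:prox} provide a subgradient of $\phi$ at $z^j$. The corresponding subgradient inequality states that, for every $\zeta$,
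\begin{equation}\label{eq:subgrad}
\phi(z^j)-\phi(\zeta)\le-\sum_b\Big[\omega_b(\xi_b^{j-d_b},z^j-\zeta)+\ip{z^j+\sigma_b(z^j-\xi_b^{j-2d_b})}{z^j-\zeta}_b\Big].
\end{equation}
We also use the Lagrangian $\mathcal L(x,y)=f(x)+\ip{y}{Kx}-g^*(y)$, the average $\hat z=(\hat x,\hat y)=\sum_j\pi_jz^j$, and the constants
\[
\epsilon=\frac{1}{e^{2\tau}-1},\qquad m=1+2\epsilon=\coth\tau .
\]

\subsection{Preliminary Results}
The first lemma confirms that LPD respects the information constraint. It is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
The output $\hat x_t^v$ depends only on the costs whose arguments all lie in the view of $v$ in round $t$, the entries of $\tilde x$ in that view, and the entries of $\tilde y$ that belong to costs with at least one argument in that view. In particular, LPD with the default starting point is $(k,r)$-local.
\end{lemma}

The next lemma contains the Lyapunov argument.

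\begin{lemma}\label{lem:lyap}
For every starting point $\tilde z$ and every $\zeta$,
\begin{equation}\label{eq:minty}
\phi(\hat z)-\phi(\zeta)+\ip{\zeta}{\hat z-\zeta}_P+\omega(\zeta,\hat z-\zeta)\le\epsilon\norm{\zeta-\tilde z}_P^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a class $b$ and omit its index from $q$, $\sigma$, $d$, and $\xi$. Put $e^j=\xi^j-\zeta$, keeping only the components $(x,y_b)$, and define
\[
V_b^j=\|e^j\|_b^2+q\|e^{j-d}\|_b^2+(1-q)\,\omega_b(e^{j-d},e^j).
\]
By \eqref{eq:skew}, $V_b^j\ge0$. By skew-symmetry, $V_b^j=(1+q)\norm{\zeta-\tilde z}_b^2$ for $j<0$. From \eqref{eq:extra} and the value of $\sigma$,
\[
z^j-\zeta=\frac{e^j+qe^{j-2d}}{1+q},\qquad
z^j-\zeta+\sigma(z^j-\xi^{j-2d})=\frac{e^j-qe^{j-2d}}{1-q}.
\]
Consequently,
\begin{align*}
&\omega_b(e^{j-d},z^j-\zeta)+\ip{z^j-\zeta+\sigma(z^j-\xi^{j-2d})}{z^j-\zeta}_b\\
&\quad=\frac{\|e^j\|_b^2-q^2\|e^{j-2d}\|_b^2+(1-q)\big[\omega_b(e^{j-d},e^j)-q\,\omega_b(e^{j-2d},e^{j-d})\big]}{1-q^2}
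=\frac{V_b^j-qV_b^{j-d}}{1-q^2}.
\end{align*}
Adding $\ip{\zeta}{z^j-\zeta}_P+\omega(\zeta,z^j-\zeta)$ to both sides of \eqref{eq:subgrad} therefore gives
\begin{equation}\label{eq:onestep}
\phi(z^j)-\phi(\zeta)+\ip{\zeta}{z^j-\zeta}_P+\omega(\zeta,z^j-\zeta)\le\sum_b\frac{q_bV_b^{j-d_b}-V_b^j}{1-q_b^2}.
\end{equation}
Extend the formula for $\pi_j$ to negative $j$. Then $q_b\pi_j=\pi_{j-d_b}$ and $\sum_{j=-d_b}^{-1}\pi_j=(1-q_b)\epsilon$. Multiply \eqref{eq:onestep} by $\pi_j$ and sum over $0\le j<N$. The contribution of class $b$ to the right side telescopes. Since $V_b^j\ge0$, it is at most
\[
\frac{1}{1-q_b^2}\sum_{j=-d_b}^{-1}\pi_jV_b^j=\epsilon\norm{\zeta-\tilde z}_b^2 .
\]
The left side of \eqref{eq:onestep} is convex in $z^j$, so Jensen's inequality completes the proof.
\end{IEEEproof}

To turn \eqref{eq:minty} into a bound on the duality gap, we evaluate it between $\hat z$ and the comparison point. This is the device of Minty \cite{minty1962}, applied here at one particular interior point of the segment.

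\begin{lemma}\label{lem:gap}
For every starting point $\tilde z$ and every $z=(x,y)$ with $\phi(z)<\infty$,
\begin{equation}\label{eq:gap}
\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le\epsilon\norm{z-\tilde z}_P^2+\frac{\epsilon}{m}\norm{\hat z-\tilde z}_P^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $\zeta=\lambda z+(1-\lambda)\hat z$ with $\lambda=m/(m+1)$, so that $\hat z-\zeta=\lambda(\hat z-z)$. Convexity gives $\phi(\hat z)-\phi(\zeta)\ge\lambda(\phi(\hat z)-\phi(z))$. Moreover,
\[
\omega(\zeta,\hat z-z)=\omega(z,\hat z),\qquad
\ip{\zeta}{\hat z-z}_P=\tfrac12\norm{\hat z}_P^2-\tfrac12\norm{z}_P^2-(\lambda-\tfrac12)\norm{\hat z-z}_P^2 .
\]
Dividing \eqref{eq:minty} by $\lambda$, we obtain
\[
\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\le(\lambda-\tfrac12)\norm{\hat z-z}_P^2+\frac{\epsilon}{\lambda}\norm{\zeta-\tilde z}_P^2 .
\]
Now substitute
\[
\norm{\zeta-\tilde z}_P^2=\lambda\norm{z-\tilde z}_P^2+(1-\lambda)\norm{\hat z-\tilde z}_P^2-\lambda(1-\lambda)\norm{\hat z-z}_P^2 .
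\]
The terms in $\norm{\hat z-z}_P^2$ cancel because $\lambda-\frac12=\epsilon(1-\lambda)$. Since $(1-\lambda)/\lambda=1/m$, the result follows.
\end{IEEEproof}

\subsection{Upper and Lower Bounds}
We can now bound the competitive ratio of LPD.

\begin{theorem}\label{thm:upper}
For every graph and all $k\ge1$ and $r\ge0$, LPD with the default starting point satisfies
\[
F(\hat x)\le\coth^2(\tau)\,F^\star .
\]
The solution $\tau$ of \eqref{eq:tau} obeys $\tau^{-2}\le\tau_S^{-2}+\tau_T^{-2}$.
\end{theorem}
\begin{IEEEproof}
Put $\tilde z=(x^\circ,0)$ in \eqref{eq:gap}, apply \eqref{eq:growth} to $x$ and $\hat x$, and use $2\epsilon=m-1$. After rearranging,
\begin{equation}\label{eq:twosides}
\frac{f(\hat x)}{m}+\ip{y}{K\hat x}-g^*(y)-\frac{m-1}{2}\norm{y}^2
\le mf(x)+\ip{\hat y}{Kx}-g^*(\hat y)+\frac{m-1}{2m}\norm{\hat y}^2 .
\end{equation}
Because $g\ge0$, we have $g^*(0)\le0$. The strong convexity of $g^*$ then gives, for every $y'$,
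\begin{equation}\label{eq:shrink}
g^*(y'/m)\le\frac{g^*(y')}{m}-\frac{m-1}{2m^2}\norm{y'}^2 .
\end{equation}
Choose $y=y'/m$ with $y'=\nabla g(K\hat x)$. By \eqref{eq:shrink}, the left side of \eqref{eq:twosides} is at least $\mathcal L(\hat x,y')/m=F(\hat x)/m$. By \eqref{eq:shrink} applied to $\hat y$, the right side is at most $m\mathcal L(x,\hat y/m)\le mF(x)$. Hence $F(\hat x)\le m^2F^\star$.

For the second claim, \eqref{eq:tau} implies $\tau\le\tau_b$. The convexity of $\sinh$ on $[0,\infty)$ then gives $\sinh(\tau/N_b)\le(\tau/\tau_b)\sinh\theta_b$. Substituting into \eqref{eq:tau} yields $1\le\tau^2(\tau_S^{-2}+\tau_T^{-2})$.
\end{IEEEproof}

The lower bounds are proved in Appendix~\ref{app:lower}. As in \cite{goel2019}, they use the fact that an agent whose view is consistent with $F^\star=0$ has only one admissible action. Only actions in the first round are constrained in this way. The bounds therefore remain valid if the agents may communicate freely after that round.

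\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $r\ge0$,
\[
\CR^\star(k,r)\ge\coth^2\tau_S
\qquad\text{and}\qquad
\CR^\star(k,r)\ge1+\frac{\cosh^2\theta_T}{\sinh^2(2k\theta_T)}\ge1+\frac{1}{4\sinh^2\tau_T}.
\]
For every even $\Delta\ge2$, the first bound holds already for one round of quadratic costs on a $\Delta$-regular graph with $\ell_e=\Lambda_S/\Delta$.
\end{theorem}

Since $\tau=\tau_S$ without temporal costs, and $\tau\to\tau_S$ as $k\to\infty$, the two theorems determine the price of the spatial restriction exactly.

\begin{corollary}\label{cor:exact}
Without temporal costs, the optimal competitive ratio for every $k$ and $r$ is
\[
\coth^2\Big((2r+1)\arsinh\sqrt{\mu/\Lambda_S}\Big).
\]
With temporal costs of any fixed strength, this number is the limit of $\CR^\star(k,r)$ as $k\to\infty$.
\end{corollary}

Thus, in the worst case, neither constraints, nor nonquadratic costs, nor rapid growth of the graph make the spatial problem harder than quadratic smoothing on a cycle.

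\subsection{Optimal Decay Rates}\label{sec:window}
If $\tau_\star\le1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $1/(4\sinh^2\tau_\star)\le\CR^\star-1\le2/\tau_\star^2$, and the two sides are within a factor of $12$. If $\tau_S$ and $\tau_T$ are large and comparable, however, dividing $\mu$ between the classes can lose a factor of $\sqrt2$ in the exponent. We recover it by computing a better starting point.

Let $x^\star$ minimize $F$. Define $Z(x)=(x,\nabla g(Kx))$ and $z^\star=(x^\star,y^\star)=Z(x^\star)$. Since $-K^{\mathsf T}y^\star\in\partial f(x^\star)$, strong convexity and \eqref{eq:coco} give
\begin{equation}\label{eq:lift}
\tfrac12\norm{Z(x)-z^\star}_P^2\le F(x)-F^\star .
\end{equation}
A short run of LPD converts distance back into cost, as shown in Appendix~\ref{app:warm}.

\begin{lemma}\label{lem:warm}
If $\tau\ge\sqrt2$, then LPD started from any $\tilde z$ satisfies $F(\hat x)-F^\star\le2\norm{\tilde z-z^\star}_P^2$.
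\end{lemma}

We construct $\tilde z$ by averaging over shifted time windows, a device also used in \cite{mlin2012}. To avoid boundary cases, extend the instance to all integer rounds with node costs $\frac\mu2\norm{\cdot}^2$ and zero interaction costs. This leaves $F^\star$ unchanged. Let $z_t$ denote the entries of $z$ that belong to the actions $x_t^v$ and to the costs $s_t^e$ and $c_t^v$. Set $M=\lceil1/\theta_T\rceil$, and fix integers $h\ge1$ and $r_1\ge0$.

For each integer $n$, let $I_n=\{n-h,\dots,n+M+h\}$. Let $F_n$ be the sum of the costs whose arguments all lie in rounds of $I_n$, plus the penalties
\[
\frac{M\mu}{2}\norm{x_t-x_t^\circ}^2,\qquad t\in\{n-h,\ n+M+h\}.
\]
Counting the penalties as node costs, $F_n$ is again of the form \eqref{eq:composite}. Write $Z_n$ for its version of the map $Z$.

We may also regard $F_n$ as a \emph{one-round} problem. The action of an agent is then its entire trajectory over $I_n$, and its temporal costs are part of its node cost. This problem satisfies Assumptions~\ref{a1} and~\ref{a2} with the same $\mu$ and $\ell_e$. Let $\hat x^{(n)}$ be the output of LPD on it, with radius $r_1$ and the default starting point of that problem. Define
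\begin{equation}\label{eq:start}
\tilde z_t=\frac1M\sum_{n=t-M}^{t-1}\big[Z_n(\hat x^{(n)})\big]_t .
\end{equation}
The following estimate is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
The point \eqref{eq:start} satisfies
\[
\norm{\tilde z-z^\star}_P^2\le8\left[e^{-4h\theta_T}+\frac{2+h/M}{\sinh^2((2r_1+1)\theta_S)}\right]F^\star .
\]
\end{lemma}

\emph{Windowed LPD} runs Algorithm~\ref{alg} from \eqref{eq:start}, with lookahead $k_2=M+1$ and radius $r_2=\lceil1/\theta_S\rceil$. It yields the joint characterization.

\begin{theorem}\label{thm:joint}
Let $\bar\theta=\max\{1,\theta_S,\theta_T\}$ and $C=2e^{26\bar\theta}$. For all $k\ge1$ and $r\ge0$,
\[
\frac{1}{4\sinh^2\tau_\star}\ \le\ \CR^\star(k,r)-1\ \le\ \frac{C\,(1+\tau_\star)}{\sinh^2\tau_\star}.
\]
In particular, $C$ is an absolute constant whenever $\Lambda_S,\Lambda_T\ge\mu$.
\end{theorem}
\begin{IEEEproof}
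The lower bound follows from Theorem~\ref{thm:lower}. If $\tau_\star\le13\bar\theta$, Theorem~\ref{thm:upper} and $\sinh\tau_\star\le\tau_\star e^{\tau_\star}$ give $\CR^\star-1\le2/\tau_\star^2\le C/\sinh^2\tau_\star$.

Otherwise, use windowed LPD with $r_1=r-r_2-1$ and $h=\lfloor\tau_\star/(2\theta_T)\rfloor-2M-1$. Then
\[
(2r_1+1)\theta_S\ge\tau_\star-6\bar\theta,\qquad 2h\theta_T\ge\tau_\star-12\bar\theta,\qquad h/M\le\tau_\star/2 ,
\]
and in particular $r_1\ge0$ and $h\ge1$.

We check locality using Lemma~\ref{lem:local}. The action of $v$ in round $t$ uses entries of $\tilde z_{t'}$ only for $t'\le t+k_2$, and these entries involve only agents within $r_2+1$ hops of $v$. By \eqref{eq:start} and the same lemma, they depend only on costs within $r_1+r_2+1=r$ hops of $v$, up to round $t+k_2-1+M+h$. Since $k_2+M+h\le\tau_\star/(2\theta_T)\le k$, the algorithm is $(k,r)$-local.

For the final run, $(2r_2+1)\theta_S\ge2$ and $(2k_2-1)\theta_T\ge2$. Its parameter $\tau$ is therefore at least $\sqrt2$, by Theorem~\ref{thm:upper}. Combine Lemmas~\ref{lem:warm} and~\ref{lem:window}, and use $1/\sinh^2a\le5e^{-2a}$ for $a\ge2$:
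\[
\CR^\star-1\le\big[16e^{24\bar\theta}+80(2+\tau_\star/2)e^{12\bar\theta}\big]e^{-2\tau_\star}\le17(1+\tau_\star)e^{24\bar\theta}e^{-2\tau_\star}.
\]
The claim follows from $e^{-2\tau_\star}\le1/(4\sinh^2\tau_\star)$.
\end{IEEEproof}

We have made no attempt to reduce $C$. Taking logarithms in Theorem~\ref{thm:joint} identifies the information needed for a given accuracy, including the leading constants.

\begin{corollary}
Fix $\mu$, $\Lambda_S$, and $\Lambda_T$. As $\delta\to0$, a lookahead and a radius of
\[
k=\frac{\ln(1/\delta)}{4\theta_T}+O\Big(\ln\ln\frac1\delta\Big),\qquad
r=\frac{\ln(1/\delta)}{4\theta_S}+O\Big(\ln\ln\frac1\delta\Big)
\]
are each necessary, and together sufficient, for a competitive ratio of $1+\delta$.
\end{corollary}

In the parametrization of \cite{lin2022} by $\Delta$ and $\ell_S$, our upper bounds hold for all $\Delta$ and our lower bounds hold for all even $\Delta$. For odd $\Delta\ge3$, the spatial lower bound applies with $\Lambda_S=(\Delta-1)\ell_S$.

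\section{Conclusion}\label{sec:conclusion}
We have determined how quickly the optimal competitive ratio of networked online convex optimization approaches one. The decay factors are $e^{-4\theta_T}$ per round of lookahead and $e^{-4\theta_S}$ per hop, and they are attained on every graph, even with nonsmooth node costs. For the spatial restriction alone, LPD attains the exact optimal ratio at every radius. The exact ratio when both restrictions bind is not determined here, and we do not know whether the factor $1+\tau_\star$ in Theorem~\ref{thm:joint} can be removed. The lower bounds concern the worst graph, and particular graphs may admit better ratios.

\appendices
\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Fix $(t,v)$ and a class $b$. Give each action $x_{t'}^{v'}$ the \emph{depth}
\[
\max\{0,\,r+1-\dist(v,v')\}\quad\text{if }b=S,\qquad
\max\{0,\,t+k-t'\}\quad\text{if }b=T .
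\]
The two arguments of a cost of class $b$ have depths that differ by at most one. The two arguments of a cost of the other class have equal depths. Call the following data \emph{hidden}: costs with an argument of depth zero, entries of $\tilde x$ of depth zero, and entries of $\tilde y$ that belong to costs with both arguments of depth zero.

We show by induction on $j$ that, for every integer $a\ge1$, the following entries of the iterates and states with index $j$ do not depend on the hidden data:
\begin{enumerate}
\item[(i)] if $j<(2a-1)d_b$, the primal entries of depth at least $a$, and the dual entries of the other class whose arguments have depth at least $a$;
\item[(ii)] if $j<2ad_b$, the dual entries of class $b$ whose arguments both have depth at least $a$.
\end{enumerate}
For $j<0$, this holds by the initialization. Let $j\ge0$. Each of these entries is computed from its own cost, which is not hidden, its own earlier states, and earlier states of adjacent entries. It remains to check the adjacent entries.

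A dual entry in (i) reads earlier primal entries covered by (i). A dual entry in (ii) reads primal entries with index $j-d_b<(2a-1)d_b$, which are also covered by (i). A primal entry in (i) reads earlier dual entries of the other class, covered by (i), and dual entries of class $b$ with index $j-d_b<2(a-1)d_b$. If $a\ge2$, the latter are covered by (ii) with $a-1$. If $a=1$, they are initial values that are not hidden. This completes the induction.

The action $x_t^v$ has depth $a$ with $(2a-1)d_b=N_bd_b=N$. Hence $\hat x_t^v$ does not depend on the hidden data. Every datum not listed in the lemma is hidden for $b=S$ or for $b=T$, so applying this conclusion to both classes proves the lemma. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both instances are scalar. We use the following fact twice. If $Q$ is a positive definite quadratic form and $l$ is linear, then the minimum of $Q-2l+c$ over a subspace equals $c-l(x)$, where $x$ is the minimizer.

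\textit{Spatial bound.} Let $H=1$, $n=2r+1$, and $\theta=\theta_S$. Divide a cycle of length $4n$ into four arcs of length $n$. Let $\beta_i$ be $+1$ and $-1$ on alternate arcs, and take
\[
F(x)=\sum_i\frac\mu2(x_i-\beta_i)^2+\sum_i\frac{\Lambda_S}{8}(x_i-x_{i+1})^2 .
\]
Each edge cost is $(\Lambda_S/2)$-smooth. The agent at the center of an arc has the same view as in the instance in which $\beta$ is constant on the whole cycle. That instance has optimal cost zero. Any algorithm with a finite ratio therefore plays $x_i=\beta_i$ at the four centers, almost surely. Its ratio is at least the minimum of $F$ with the centers pinned in this way, divided by the free minimum.

By uniqueness, both minimizers are symmetric about the centers and change sign under reflection in the boundaries between arcs. On a positive arc, write $x_i=1-a_i$ for $|i|\le r$, with $a_{-i}=a_i$. The cost per arc is
\[
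\frac\mu2\sum_{i=-r}^ra_i^2+\frac{\Lambda_S}{8}\sum_{i=-r}^{r-1}(a_i-a_{i+1})^2+\frac{\Lambda_S}{2}(1-a_r)^2 .
\]
Pinning restricts $a$ to the subspace $a_0=0$. In both cases, the minimum is thus $\frac{\Lambda_S}{2}(1-a_r)=\frac{\Lambda_S}{2}x_r$.

Put $a_{r+1}=1-x_{r+1}=1+x_r$, so that $x_r=(a_{r+1}-a_r)/(a_{r+1}+a_r)$. Because $\mu=\Lambda_S\sinh^2\theta$, stationarity at an unpinned agent of the arc reads
\[
a_{i+1}+a_{i-1}=2\cosh(2\theta)\,a_i .
\]
For $0\le i\le r+1$, it follows that $a_i$ is proportional to $\cosh(2i\theta)$ in the free case and to $\sinh(2i\theta)$ in the pinned case. These give $x_r=\tanh(n\theta)\tanh\theta$ and $x_r=\coth(n\theta)\tanh\theta$, respectively. The quotient is $\coth^2(n\theta)=\coth^2\tau_S$.

For even $\Delta$, replace each agent by $\Delta/2$ copies, and join consecutive groups completely by edges with cost $\frac{\Lambda_S}{4\Delta}(x-x')^2$. The central groups are pinned as before. By Jensen's inequality, the new cost is at least $\Delta/2$ times $F$ at the group averages, with equality when all copies agree. Both minima are therefore multiplied by $\Delta/2$.

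\textit{Temporal bound.} Take one agent, $H=k+1$, and $\theta=\theta_T$. Let $c_t(x,x')=\frac{\Lambda_T}{8}(x-x')^2$ for $t\ge2$, and $f_t(x)=\frac\mu2x^2$ for $t\le k$. Let $f_{k+1}(x)=\frac\mu2(x-1)^2$ for $x\ge1$, and $f_{k+1}(x)=\infty$ otherwise. The view in the first round is consistent with an instance of optimal cost zero, so any algorithm with a finite ratio plays $x_1=0$ almost surely.

With or without the restriction $x_1=0$, the minimum over $x_1,\dots,x_k$ of the costs other than $f_{k+1}$ is a positive multiple of $x_{k+1}^2$. Hence both minimizers have $x_{k+1}=1$, and in both cases the minimum equals $\frac{\Lambda_T}{8}(1-x_k)$. The stationarity conditions give
\[
x_t=\frac{\cosh((2t-1)\theta)}{\cosh((2k+1)\theta)}\quad\text{(free)},\qquad
x_t=\frac{\sinh((2t-2)\theta)}{\sinh(2k\theta)}\quad\text{(pinned)} .
\]
The corresponding values of $1-x_k$ are
\[
\frac{2\sinh\theta\,\sinh(2k\theta)}{\cosh((2k+1)\theta)}
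\qquad\text{and}\qquad
\frac{2\sinh\theta\,\cosh((2k-1)\theta)}{\sinh(2k\theta)} .
\]
The second divided by the first equals $1+\cosh^2\theta/\sinh^2(2k\theta)$. The last inequality of the theorem follows from
\[
\sinh(2k\theta)\le\sinh(2k\theta)+\sinh((2k-2)\theta)=2\sinh\tau_T\cosh\theta .
\]
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}
Let $\Gamma=F(\hat x)-F^\star$, $D=\norm{\tilde z-z^\star}_P$, and $y'=\nabla g(K\hat x)$. Apply \eqref{eq:gap} at $z=(x^\star,y)$ with $y=(y'+y^\star)/2$. The pair $(x^\star,y^\star)$ is a saddle point of $\mathcal L$, and $\mathcal L$ is $1$-strongly concave in its second argument. Hence
\[
\mathcal L(\hat x,y)\ge\tfrac12F(\hat x)+\tfrac12\mathcal L(\hat x,y^\star)\ge F^\star+\tfrac12\Gamma,
\qquad
\mathcal L(x^\star,\hat y)\le F^\star-\tfrac12\norm{\hat y-y^\star}^2 .
\]
Since $m\ge1$, the right side of \eqref{eq:gap} is at most
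\[
2\epsilon\norm{z-z^\star}_P^2+2\epsilon\norm{\hat z-z^\star}_P^2+4\epsilon D^2
=\frac\epsilon2\norm{y'-y^\star}^2+2\epsilon\mu\norm{\hat x-x^\star}^2+2\epsilon\norm{\hat y-y^\star}^2+4\epsilon D^2 .
\]
By \eqref{eq:lift}, the first two terms on the right sum to at most $4\epsilon\Gamma$. The hypothesis $\tau\ge\sqrt2$ gives $\epsilon\le1/12$, so the terms in $\norm{\hat y-y^\star}^2$ can be dropped. We obtain $(\frac12-4\epsilon)\Gamma\le4\epsilon D^2$, and thus $\Gamma\le2D^2$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Let $x^{(n)}$ minimize $F_n$, and let $z^{(n)}=Z_n(x^{(n)})$. By Jensen's inequality,
\begin{equation}\label{eq:split}
\norm{\tilde z-z^\star}_P^2\le\frac2M\sum_n\big\|Z_n(\hat x^{(n)})-z^{(n)}\big\|_P^2+\frac2M\sum_n\sum_{t=n+1}^{n+M}\big\|z_t^{(n)}-z_t^\star\big\|_P^2 .
\end{equation}

\textit{The first sum.} By \eqref{eq:lift} for $F_n$, and Theorem~\ref{thm:upper} for the one-round problem,
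\[
\big\|Z_n(\hat x^{(n)})-z^{(n)}\big\|_P^2\le\frac{2F_n(x^\star)}{\sinh^2((2r_1+1)\theta_S)} .
\]
Each cost occurs in at most $M+2h+1$ windows, and each round carries a penalty in two windows. By \eqref{eq:growth},
\[
\sum_nF_n(x^\star)\le(3M+2h+1)F^\star\le2(2M+h)F^\star .
\]
The first term of \eqref{eq:split} is therefore at most $8(2+h/M)F^\star/\sinh^2((2r_1+1)\theta_S)$.

\textit{The second sum.} We use exponential weights, in the manner of Combes and Thomas \cite{ct1973}. Fix $n$, and let $\delta z=z^{(n)}-z^\star$ on the window. Place the temporal costs $c_t^v$ at position $a=t-\frac12$. Their dual vector splits into two blocks $y_{a,t-1}$ and $y_{a,t}$, one for each argument. We call $(a,t-1)$ and $(a,t)$ \emph{links}.

Subtract the optimality conditions of $x^{(n)}$ and $x^\star$ in round $t\in I_n$, and take the inner product with $\delta x_t$. The strong convexity of $f$ and the co-coercivity of $\nabla g_S$ give
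\begin{equation}\label{eq:slice}
\mu\norm{\delta x_t}^2+\norm{\delta y_{S,t}}^2\le-\sqrt{\ell_T}\sum_a\ip{\delta y_{a,t}}{\delta x_t}+B_t ,
\end{equation}
where the sum is over the links at $t$ that lie inside the window. The term $B_t$ vanishes except at the two ends of $I_n$. At an end, let $(a_0,t)$ be the link that the window omits. Then
\begin{align}
B_t&=\ip{\sqrt{\ell_T}\,y_{a_0,t}^\star-M\mu(x_t^\star-x_t^\circ)}{\delta x_t}-M\mu\norm{\delta x_t}^2\nonumber\\
&\le\frac{\ell_T}{2M\mu}\big\|y_{a_0,t}^\star\big\|^2+\frac{M\mu}{2}\norm{x_t^\star-x_t^\circ}^2
\le\frac M2\Big(\big\|y_{a_0,t}^\star\big\|^2+\mu\norm{x_t^\star-x_t^\circ}^2\Big),\label{eq:boundary}
\end{align}
where we used $M^2\ge1/\sinh^2\theta_T=2\ell_T/\mu$. For each position $a$ inside the window, the co-coercivity of $\nabla g_T$ gives
\begin{equation}\label{eq:edge}
\sum_{t=a\pm1/2}\norm{\delta y_{a,t}}^2\le\sqrt{\ell_T}\sum_{t=a\pm1/2}\ip{\delta y_{a,t}}{\delta x_t}.
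\end{equation}

For integer and half-integer $i$, let $\gamma_i=\exp(-4\theta_T\dist(i,[n,n+M]))$. Multiply \eqref{eq:slice} by $\gamma_t$ and \eqref{eq:edge} by $\gamma_a$, and add all these inequalities. Each link contributes $(\gamma_a-\gamma_t)\sqrt{\ell_T}\ip{\delta y_{a,t}}{\delta x_t}$ to the right side. This is zero if $a\in[n,n+M]$. Otherwise $\gamma_a/\gamma_t=e^{\pm2\theta_T}$, so
\[
|\gamma_a-\gamma_t|\sqrt{\ell_T}=2\sinh\theta_T\sqrt{\ell_T\gamma_a\gamma_t}=2\sqrt{\gamma_a\gamma_t\mu/2},
\]
and the contribution is at most $\gamma_a\norm{\delta y_{a,t}}^2+\frac\mu2\gamma_t\norm{\delta x_t}^2$.

These contributions are absorbed by the left side. Indeed, every round has at most two links with $a\notin[n,n+M]$, round $n+M$ has one, and rounds $n+1,\dots,n+M-1$ have none. What remains implies
\[
\frac12\sum_{t=n+1}^{n+M}\norm{\delta z_t}_P^2\le e^{-4h\theta_T}\,(B_{n-h}+B_{n+M+h}).
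\]

As $n$ varies, each link appears once in \eqref{eq:boundary} and each round appears twice. By \eqref{eq:growth} and $\frac12\norm{y_T^\star}^2\le g_T(K_Tx^\star)$, the right sides of \eqref{eq:boundary} sum to at most $2MF^\star$. The second term of \eqref{eq:split} is therefore at most $8e^{-4h\theta_T}F^\star$, which completes the proof. \hfill\IEEEQED

\end{document}
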